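\documentclass[oneside,11pt]{article}

\usepackage{times,url}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Mem}{\mathrm{Mem}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\info}{\mathsf{I}}

\begin{document}

\title{Sign Stable Projections, Data Streams and the Memory Cost of One Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\em Sign stable random projections} summarize a histogram by $k$ bits, and they can be computed over a data stream. However, a sign cannot be updated, so the usual implementation holds $k$ numbers of order $\log n$ bits each while a stream of length $n$ is running. In this paper, we ask how much memory one sign really needs. Suppose that the stream consists of insertions and that each sign may be wrong with probability $\delta$. For every $0<\alpha<2$, we show that the optimal cost per projection, as $\delta\to0$, is
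\[
\left(\frac{2}{2-\max\{1,\alpha\}}+o(1)\right)\log_2\frac1\delta\quad\text{bits},
\]
apart from $O(\log^2(n/\delta))$ bits shared by all projections. This cost does not grow with the stream. Its constant equals 2 up to $\alpha=1$ (i.e., Cauchy projections) and diverges as $\alpha\to2$. Normal projections ($\alpha=2$) need about $\frac12\log_2 n$ bits per sign, and with deletions every $\alpha$ needs order $\log n$ bits. The algorithm rests on a new approximate counter for signed increments, which applies to any sequence whose partial sums have bounded $q$-variation for some $q<2$.
\end{abstract}

\newpage

\section{Introduction}

Histograms of words, visual features, or network addresses are often too large to store and compare directly. A common remedy is to replace each histogram $u\in\mathbb{R}^D$ by a short binary code. Li, Samorodnitsky and Hopcroft~\cite{LSH} proposed the code
\begin{align}
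\sign(x_1),\ldots,\sign(x_k),\qquad x_j=\sum_{i=1}^D u_ir_{ij},
\end{align}
where the entries of $\mathbf{R}=(r_{ij})\in\mathbb{R}^{D\times k}$ are i.i.d.\ symmetric $\alpha$-stable, with characteristic function $e^{-|t|^\alpha}$ and $0<\alpha\le2$. The case $\alpha=2$ is {\em sim-hash}~\cite{Charikar}. For $\alpha=1$, they found that the probability that two codes differ in a given bit is close to a function of the $\chi^2$ similarity. The method has since been used for classification~\cite{Li15} and near neighbor search~\cite{Li23}.

\subsection{One Bit per Projection, and the Memory Behind It}

Two advantages are emphasized in~\cite{LSH}. Each projection is stored in a single bit, and the projections can be computed from a stream without storing the histogram. The first advantage is available only after the stream has ended. When item $i$ arrives, we must add $r_{ij}$ to $x_j$, and the old sign does not determine the new one. A system that hashes live histograms therefore keeps the numbers $x_j$ themselves.

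How many bits per projection must be kept {\em during} the stream, if we only ever ask for the signs? We allow each reported sign to be wrong with probability $\delta$. This changes every collision probability by at most $2\delta$, so the bounds and approximations of~\cite{LSH} carry over with that additional error.

\subsection{The Advantage of Heavy Tails}

Throughout, $\log$ is to base 2 and $n$ is the length of the stream. Define
\begin{align}
\kappa_\alpha=\frac{2}{2-\max\{1,\alpha\}}.
\end{align}
Our results are as follows.
\begin{enumerate}
\item For $\alpha<2$ and streams of insertions, $(\kappa_\alpha+o(1))\log(1/\delta)$ bits per projection are necessary and sufficient, up to a shared polylogarithmic term. For example, $\kappa_\alpha=2$ for all $\alpha\le1$, while $\kappa_{1.5}=4$ and $\kappa_{1.8}=10$.
\item For $\alpha=2$, a small fixed $\delta$, and $k=n^{o(1)}$, the cost is about $\frac12\log n$ bits per projection. Thus sim-hash is the only member of the family whose cost per projection grows with a stream of insertions.
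\item With deletions, and the same $\delta$ and $k$, every $\alpha$ needs nearly $\log n$ bits per projection.
\end{enumerate}

\subsection{Data Stream Computations and Approximate Counting}

The standard implementation of stable projections uses $O(\log n)$ bits for each $x_j$~\cite{Indyk,KNW}. The closest earlier work is by Jayaram and Woodruff~\cite{JW}. In order to estimate moments with $\alpha<1$, and also the entropy, they store projections in Morris counters~\cite{Morris}, at a cost of $O(\log\log n+\log(1/\delta))$ bits each for accuracy $\delta$. This works because the positive and negative increments do not cancel much. For $\alpha>1$ the cancellation can be polynomial in $n$, and their rounding scheme for that range needs order $\log n$ bits on a stream. We remove the dependence on $n$ from the cost per projection for all $\alpha<2$, and we determine the leading constant. The difficulty of updating short codes has also been noted for $b$-bit minwise hashing, where it was addressed by changing the hash~\cite{Wang}.

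For counters with positive increments, the optimal order of the memory is known, both for one counter~\cite{NY} and for many~\cite{AHNY}. Sampling achieves an additive error $\delta n$ with about $2\log(1/\delta)$ bits~\cite{BEMV}, and the last stage of our counter is of this kind. The authors of~\cite{AHNY} mention half-Cauchy variables as an origin of their lower bound. We use similar heavy-tailed counts when $\alpha<1$.

Logarithmic lower bounds are known for the majority of random bits~\cite{BGW} and for the second moment of a stream~\cite{BZ}.\footnote{As we recall it, the first version of~\cite{BZ} also announced an extension to $l_\alpha$ norms with $1<\alpha<2$. We use only the idea of the proof for $\alpha=2$. When random bits are free, that extension would conflict with our error bound (\ref{eqn_H}) combined with the median estimator of~\cite{Indyk}.} The order $\log n$ at $\alpha=2$ is to be expected from these papers, and we take from them the idea of adding up information over geometrically spaced time scales. Our argument for deletions adapts the augmented indexing method of~\cite{KNW}.

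\subsection{Paper Organization}

Section~\ref{sec_main} specifies the model and states the results. Section~\ref{sec_counter} introduces the counter, and Section~\ref{sec_upper} applies it to stable projections. Section~\ref{sec_lower} gives the lower bounds, and Section~\ref{sec_conclusion} concludes. The longer proofs are in the appendices.

\section{Sign Stable Projections and the Number of Bits per Projection}\label{sec_main}

A stream consists of $n$ elements $(i_t,I_t)$, where $i_t\in\{1,\ldots,D\}$. We start from $u^{(0)}=0$, and the $t$-th element adds $I_t$ to coordinate $i_t$. The stream is {\em insertion-only} if $I_t\in\{0,1\}$. It is a {\em turnstile} stream if $I_t\in\{-1,0,1\}$ and all counts stay nonnegative. An element with $I_t=0$ is an idle step. We write $x_j(t)=\sum_iu_i^{(t)}r_{ij}$ and $\|u\|_\alpha=(\sum_i|u_i|^\alpha)^{1/\alpha}$, and we let $\sign(0)=1$. The dimension $D\ge n$ is arbitrary.

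An algorithm has free access to the time $t$ and to a read-only random source $\Omega$, which contains $\mathbf{R}$ and any further independent randomness. This is the random oracle model, which idealizes the regeneration of $\mathbf{R}$ on demand in~\cite{LSH}. The algorithm keeps a state of $S$ bits between updates. Computation within an update is not charged. From its state it reports signs $\hat s_1(t),\ldots,\hat s_k(t)$. We call it {\em $\delta$-accurate} if, for every stream fixed in advance,
\begin{align}
\Prob\left(\hat s_j(t)\ne\sign(x_j(t))\right)\le\delta\qquad\text{for all } j\le k,\ t\le n.
\end{align}
Let $\Mem_\alpha(k,n,\delta)$ be the smallest $S$ of a $\delta$-accurate algorithm for insertion-only streams.

In the three theorems below, $0<\epsilon<1/2$ is arbitrary, and the claim is that there exist $\delta_0>0$ and $C$, depending only on $\alpha$ and $\epsilon$, such that the bounds hold for all $k$, $n$ and $0<\delta\le\delta_0$.

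\begin{theorem}\label{thm_main}
Let $0<\alpha<2$. Then
\begin{align}
\Mem_\alpha(k,n,\delta)&\le(\kappa_\alpha+\epsilon)\,k\log\frac1\delta+C\log^2\frac n\delta,\label{eqn_upper}\\
\Mem_\alpha(k,n,\delta)&\ge(\kappa_\alpha-\epsilon)\,k\log\frac1\delta\qquad\text{if } n\ge(k/\delta)^C.\label{eqn_lower}
\end{align}
\textbf{Proof:}\ \ See Appendices~\ref{app_upper} and~\ref{app_lower}.\hfill$\Box$
\end{theorem}

The shared term in (\ref{eqn_upper}) is of lower order as soon as $k\ge\log^2(n/\delta)$.

\begin{theorem}\label{thm_normal}
Let $\alpha=2$. Then
\begin{align}\notag
\left(\tfrac12-\epsilon\right)k\log\frac nk-Ck\le\Mem_2(k,n,\delta)\le\left(\tfrac12+\epsilon\right)k\log n+Ck\log\frac1\delta+C\log^2\frac n\delta.
\end{align}
\textbf{Proof:}\ \ See Appendices~\ref{app_upper} and~\ref{app_lower}.\hfill$\Box$
\end{theorem}

\begin{theorem}\label{thm_turnstile}
Let $0<\alpha\le2$. Every $\delta$-accurate algorithm for turnstile streams has
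\begin{align}\notag
S\ge(1-\epsilon)\,k\log\frac{n}{k^{\max\{1,1/\alpha\}}}-Ck.
\end{align}
\textbf{Proof:}\ \ See Appendix~\ref{app_turnstile}.\hfill$\Box$
\end{theorem}

Here is a heuristic reading of $\kappa_\alpha$. Scale a stream of distinct items so that $\|u\|_\alpha=1$. The increments of $x_j$ that are smaller than $w$ have total variance of order $w^{2-\alpha}$. A sign tolerates an error of order $\delta$, which suggests the resolution $w=\delta^{2/(2-\alpha)}$. For $\alpha<1$, distinct items are not the worst case. By repeating items in irregular bursts, a stream can make $x_j$ behave like a stable process of any index between $\alpha$ and 1. This is why the constant stops decreasing at $\alpha=1$.\\

As in~\cite{LSH}, we factor a stable variable into a normal variable and a random scale. The following facts are standard~\cite{ST}.

\begin{lemma}\label{lem_factor}
An entry $r$ of $\mathbf{R}$ can be written as $r=\sqrt T g$, where $g\sim N(0,1)$ is independent of $T>0$ and $Ee^{-\lambda T}=e^{-(2\lambda)^{\alpha/2}}$. All negative moments of $T$ are finite, and $\Prob(\sqrt T>y)\le C_\alpha y^{-\alpha}$. For independent copies $T_i$ and $a_i\ge0$, the sum $\sum_ia_iT_i$ is distributed as $(\sum_ia_i^{\alpha/2})^{2/\alpha}T$.\hfill$\Box$
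\end{lemma}

From now on, $C$ and $c$ are positive constants that may change from line to line. They never depend on $k$, $n$, $D$, $\delta$, or the stream.

\section{An Approximate Counter for Signed Increments}\label{sec_counter}

In this section, $a_1,\ldots,a_n$ are arbitrary fixed real numbers, with partial sums $x(t)$. Their {\em $q$-variation} is
\begin{align}
V_q(t)=\max_{0\le t_0<t_1<\cdots\le t}\left(\sum_i|x(t_i)-x(t_{i-1})|^q\right)^{1/q}.
\end{align}
Let $[a]_w$ be the unbiased random rounding of $a$ to one of the two nearest multiples of $w$. Then
\begin{align}\label{eqn_round}
E[a]_w=a,\qquad E\left|[a]_w\right|=|a|,\qquad \mathrm{Var}\,[a]_w\le\min\{w|a|,w^2\}.
\end{align}
A counter that adds up the $[a_t]_w$ has variance at most $w\sum_t|a_t|$. This is too large if the increments mostly cancel. Our plan is to let them cancel before they reach the counter, while using almost no memory on average.

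\subsection{One Filter}

A {\em filter of width $W<1$} has a flag $\xi$, which equals 1 with probability $W^\zeta$ and 0 otherwise, and a register $\tilde B$, initially 0. The exponent $\zeta>0$ is chosen below. On input $a$, the filter does one of two things.
\begin{enumerate}
\item With probability $\min\{1,|a|/W\}$, it {\em cuts}. It outputs $a+\xi W^{-\zeta}\tilde B$, resets $\tilde B$ to 0, and draws a new flag.
\item Otherwise, it outputs 0 and adds $[a]_{W^2}$ to $\tilde B$.
\end{enumerate}
The inputs strictly between two consecutive cuts form a {\em block}. The filter thus samples a few blocks, sums them accurately, and reweights the sums. When $\xi=0$, which is most of the time, the register has no effect and is not stored.

\subsection{A Chain of Filters}

Fix $1<q<p<2$ and a small $w>0$. Put
\begin{align}
\gamma=\frac{p-q}4,\qquad\zeta=\frac{(2-q)\gamma}4,\qquad W_\ell=w^{(1+\gamma)^\ell},
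\end{align}
and let $L\ge0$ be the first index with $W_L\le1/n$. Each increment enters the filter of width $W_L$. The output of the filter at level $\ell$ is immediately given to the filter at level $\ell-1$. Each output $a$ of level 0 is rounded to $[a]_w$ and added to the {\em main counter} $\hat x$. All random choices are independent.

\begin{theorem}\label{thm_counter}
There are $w_0,c>0$, depending only on $p$ and $q$, such that for $w\le w_0$, every input sequence, and every $t\le n$,
\begin{align}\label{eqn_counter}
\left(E|\hat x(t)-x(t)|^2\right)^{1/2}\le5\,w^{1-p/2}\max\{1,V_q(t)\}.
\end{align}
The joint state of the filters has a prefix code whose length $F(t)$ satisfies $E\,2^{cF(t)}\le3$.\\

\noindent\textbf{Proof:}\ \ See Appendix~\ref{app_counter}.\hfill$\Box$
\end{theorem}

In particular, the whole chain occupies $O(1)$ bits on average, although its number of levels grows with $n$. The dependence on the accuracy is paid only in the main counter.

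\section{$\alpha<2$ and the Upper Bound}\label{sec_upper}

Consider one column of $\mathbf{R}$, with entries $r_i=\sqrt{T_i}g_i$. Given the $T_i$, the projection $x(t)$ is normal with variance
\begin{align}
\sigma(t)^2=\sum_i\left(u_i^{(t)}\right)^2T_i,\qquad\text{which is distributed as }\|u^{(t)}\|_\alpha^2\,T.
\end{align}
A stable process has finite $q$-variation for $q>\alpha$~\cite{BG}. In a stream, items repeat in an arbitrary order, so the increments of $x$ are dependent. A uniform bound still holds, provided that also $q>1$. Related bounds for the maximum of $|x(t)|$ appear in~\cite{BDN}.

\begin{lemma}\label{lem_variation}
Let $\max\{1,\alpha\}<q<2$ and $\nu\ge2$. For every insertion-only stream with $u^{(t)}\ne0$,
\begin{align}
E\left(V_q(t)/\sigma(t)\right)^\nu\le C_{\alpha,q,\nu}.
\end{align}
\textbf{Proof:}\ \ See Appendix~\ref{app_variation}.\hfill$\Box$
\end{lemma}

Thus Theorem~\ref{thm_counter} applies if we measure the increments in units of about $\|u^{(t)}\|_\alpha$. This unit is common to all projections, and we track it once by the median estimator of~\cite{Indyk}. We ignore the idle steps before the first insertion.

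\begin{lemma}\label{lem_scale}
Let $0<\alpha\le2$. With $C\log^2(n/\delta)$ bits, and independently of $\mathbf{R}$, one can maintain nondecreasing powers of two $s_t$ such that, with probability at least $1-\delta/4$,
\begin{align}\label{eqn_scale}
\tfrac12\|u^{(t)}\|_\alpha\le s_t\le4\|u^{(t)}\|_\alpha\qquad\text{for all }t\le n.
\end{align}
\textbf{Proof:}\ \ Let $\mu$ be the median of $|r|$. Keep $C\log(n/\delta)$ auxiliary projections, with entries rounded to multiples of $\mu/(4n)$. The rounding changes each projection by at most $\mu/4\le\mu\|u^{(t)}\|_\alpha/4$. By Hoeffding's inequality and a union bound, with probability $1-\delta/8$ the median of their absolute values, divided by $\mu$, is always within a factor 2 of $\|u^{(t)}\|_\alpha$. With probability $1-\delta/8$, all entries used are at most $(n/\delta)^C$ in absolute value, so each projection fits in $C\log(n/\delta)$ bits. Let $s_t$ be the running maximum of the estimates, rounded up to a power of two.\hfill$\Box$
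\end{lemma}

For Cauchy projections, $\|u^{(t)}\|_1$ is given by one counter, as observed in~\cite{LSH}. The shared term in (\ref{eqn_upper}) then improves to $C\log(n/\delta)$.\\

We can now describe the algorithm. An {\em epoch} is a maximal period in which $s_t$ has a constant value $s$. At each step, we update $s_t$ first. During an epoch, projection $j$ feeds the increments $I_tr_{i_tj}/s$ into its own chain of filters. Its estimate $\hat x_j$ is stored as an integer multiple of $ws$. When a new epoch begins, we discard the contents of the filters and round $\hat x_j$ to the new grid. We report $\sign(\hat x_j)$. Appendix~\ref{app_upper} shows that $w=\delta^{\kappa_\alpha+o(1)}$ suffices.

\section{Two Hard Streams and the Lower Bound}\label{sec_lower}

The algorithm above keeps an approximate value of each projection. Our \textbf{first} step is to show that every algorithm must do so, because the rest of the stream acts as an unknown threshold.

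\begin{lemma}\label{lem_value}
Run a $\delta$-accurate algorithm on a random stream of fixed length, independent of $\Omega$. Suppose that $Q\ge1$ time steps remain and that a fixed set of $\lceil\delta^{-2}\rceil$ items is never used. For every $A\ge1$ there are estimates $\hat x_j\in[-AQ,AQ]$, determined by the current state and $\Omega$, such that
\begin{align}
E\left(|\hat x_j-x_j|\,1\{|x_j|\le AQ\}\right)\le C_A\,\delta Q.
\end{align}
\textbf{Proof:}\ \ For each unused item $i$, continue the algorithm from its current state with $Q$ insertions of $i$. Let $\hat f$ be the fraction of these continuations in which the $j$-th reported sign is positive. Let $f$ be the fraction with $x_j+Qr_{ij}\ge0$. Accuracy gives $E|\hat f-f|\le\delta$. These $r_{ij}$ are independent of $x_j$, so $E|f-\Phi(x_j/Q)|\le\delta/2$, where $\Phi$ is the distribution function of $r$. Clip $\hat f$ to $[\Phi(-A),\Phi(A)]$ and set $\hat x_j=Q\Phi^{-1}(\hat f)$. The density of $r$ is continuous and positive, so $\Phi^{-1}$ is Lipschitz on this interval.\hfill$\Box$
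\end{lemma}

\subsection{Fresh Items and Repeated Items}

Our \textbf{second} step is to construct streams that fluctuate at all time scales. There are $m$ rounds. Round $t$ uses a set $P_t$ of $d=2k$ items with random weights $c_t=(c_{ti})_{i\in P_t}$. All weights are i.i.d.\ and independent of $\Omega$. Each construction has an index $\beta$.
\begin{itemize}
\item {\em Fresh items, for $1\le\alpha\le2$.} The sets $P_t$ are disjoint, the weights are uniform on $[0,1]$, and $\beta=\alpha$.
\item {\em Repeated items, for $\alpha<1$.} The sets $P_t$ are all equal. We choose $\beta\in(\alpha,1)$, and the weights are positive $\beta$-stable, with Laplace transform $e^{-\lambda^\beta}$.
\end{itemize}
The weights are converted to integer counts in Appendix~\ref{app_lower}. For an interval $J$ of rounds, define $Y_J\in\mathbb{R}^k$ by
\begin{align}
Y_{J,j}=d^{-1/\alpha}\sum_{t\in J}\sum_{i\in P_t}c_{ti}r_{ij}.
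\end{align}
We write $\ent$ for differential entropy and $\info$ for mutual information. The next lemma says that $Y_J$ has size $|J|^{1/\beta}$, and that it is uncertain at this scale even when $\mathbf{R}$ is known.

\begin{lemma}\label{lem_hard}
In both constructions, with $C$ depending only on $\alpha$ and $\beta$,
\begin{align}\label{eqn_hard}
E\left|Y_{J,j}/|J|^{1/\beta}\right|^{\alpha/2}\le C,\qquad \ent(Y_J\mid\Omega)\ge\frac k\beta\log|J|-Ck.
\end{align}
For fresh items, this holds for all $0<\alpha\le2$.\\

\noindent\textbf{Proof:}\ \ See Appendix~\ref{app_hard}.\hfill$\Box$
\end{lemma}

\subsection{The Memory Needed for an Accurate Sum}

Our \textbf{third} step shows that an algorithm whose total error is a small multiple of $\sqrt m$ must resolve individual rounds, which have size 1, within a total of size $m^{1/\beta}$.

\begin{lemma}\label{lem_sum}
For every $0<\eta<1$ there are $\theta>0$ and $C$, depending only on $\alpha,\beta,\eta$, with the following property. Let $M_0,\ldots,M_m$ be states of $S$ bits, where $M_0$ is a function of $\Omega$ and $M_t$ is a function of $(M_{t-1},c_t,\Omega)$. Suppose that a function $\hat Y$ of $(M_m,\Omega)$ satisfies
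\begin{align}\label{eqn_accurate}
\Prob\left(|\hat Y_j-Y_{(0,m],j}|>\theta\sqrt m\right)\le\theta\qquad\text{for all }j.
\end{align}
Then $S\ge\frac{1-\eta}\beta\,k\,(\log m-C)$.\\

\noindent\textbf{Proof:}\ \ See Appendix~\ref{app_sum}.\hfill$\Box$
\end{lemma}

Lemma~\ref{lem_value} provides an error of order $\delta m^{1/\beta}$. Hence (\ref{eqn_accurate}) holds for $m$ up to order $\delta^{-2\beta/(2-\beta)}$, which gives $\frac2{2-\beta}\log\frac1\delta$ bits per projection. When $\beta=2$, only the length of the stream limits $m$.

\section{Conclusion}\label{sec_conclusion}

Sign stable projections are attractive both as short codes and as streaming algorithms. We have determined how far the two advantages can be combined. On insertion-only streams, each sign with $\alpha<2$ costs $(\kappa_\alpha+o(1))\log(1/\delta)$ bits, and the length of the stream enters only through a shared term. Cauchy projections have the largest index for which the constant takes its minimum value 2. For sim-hash, and for streams with deletions, a logarithmic cost per projection is unavoidable.

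These results are asymptotic. We have not optimized the lower-order terms or tested the counter on data. The algorithm assumes a random oracle and a stream chosen independently of it. The lower bounds concern the signs of the given projections, and they leave open whether a different hash with the same collision probabilities could be cheaper to maintain.

\appendix

\section{Proof of Theorem~\ref{thm_counter}}\label{app_counter}

We stop the input at time $t$ and write $V=V_q(t)$ and $U=\max\{1,V\}$. We take $w_0$ small enough for the inequalities below.

\subsubsection*{Blocks and noise}

Consider a filter of width $W$ and condition on its input. For a block, let $B$ be the sum of its inputs and $\Lambda$ the sum of their absolute values. Inputs with total absolute value $y$ all fail to cause a cut with probability at most $e^{-y/W}$. Hence, given the starting time of a block,
\begin{align}\label{eqn_tail}
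\Prob(\Lambda>y)\le e^{-y/W}.
\end{align}
Scanning backward from $t$ gives the same bound for the block that is still open at time $t$.

At a cut with input $a$, the output is $a+B$ plus the {\em noise} $\xi W^{-\zeta}\tilde B-B$. The flag and the rounding choices of a block affect no output and no cut until the block closes, so we may reveal them at that moment. By (\ref{eqn_round}), conditionally on everything revealed before, the noise has mean zero and
\begin{align}\label{eqn_noise}
E(\text{noise}^2)\le W^{-\zeta}(B^2+W^2\Lambda),\qquad E|\text{output}|\le|a|+|B|+W\sqrt\Lambda.
\end{align}
Within a time step, we reveal the levels in the order $L,\ldots,0$. All noise terms are then orthogonal martingale differences, and all cut times are stopping times.

Let $\Xi_\ell(\tau)$ be the total noise of levels $\ell,\ldots,L$ up to time $\tau$, and let $v_\ell=E\,\Xi_\ell(t)^2$. Let $A_\ell$ be the expected sum of the absolute outputs of level $\ell$. We regard the raw input as a level $L+1$ that cuts at every step and has no noise.

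A zero input never causes a cut, so every cut of level $\ell$ is also a cut of level $\ell+1$. By induction on the level,
\begin{align}\label{eqn_identity}
\text{the total output of level $\ell$, at any of its cuts $\tau$, equals }x(\tau)+\Xi_\ell(\tau).
\end{align}

\subsubsection*{The induction over levels}

We prove, for $\ell=L,\ldots,0$, that
\begin{align}\label{eqn_hyp}
A_{\ell+1}\le U^2W_\ell^{1-p},\qquad v_{\ell+1}\le U^2W_\ell^{2-q}.
\end{align}
For $\ell=L$, we have $v_{L+1}=0$, and H\"older's inequality gives $A_{L+1}\le n^{1-1/q}V\le n^{p-1}U$. It suffices to show that (\ref{eqn_hyp}) implies
\begin{align}\label{eqn_step}
A_\ell\le U^2W_\ell^{1-p+\gamma},\qquad v_\ell\le U^2W_\ell^{2-q-2\zeta}.
\end{align}
Indeed, $W_{\ell-1}=W_\ell^{1/(1+\gamma)}$, while $1-p+\gamma\ge\frac{1-p}{1+\gamma}$ and $2-q-2\zeta\ge\frac{2-q}{1+\gamma}$.

Write $W=W_\ell$, $\Xi=\Xi_{\ell+1}$ and $v=v_{\ell+1}$. The expected number $N$ of cuts of level $\ell$ satisfies
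\begin{align}\notag
N\le A_{\ell+1}/W\le U^2W^{-p}.
\end{align}
For a cut $\tau$ of level $\ell$, let $\tau''$ be the preceding cut of level $\ell$ and $\tau'$ the preceding cut of level $\ell+1$, with the value 0 if there is none. Then $\tau''\le\tau'<\tau$, and (\ref{eqn_identity}) gives
\begin{align}\notag
B=(x+\Xi)(\tau')-(x+\Xi)(\tau''),\qquad a=(x+\Xi)(\tau)-(x+\Xi)(\tau').
\end{align}
All sums below run over the cuts of level $\ell$. Increments of $\Xi$ between consecutive cuts of either level are orthogonal, so
\begin{align}\label{eqn_orth}
E\sum\left(\Xi(\tau)-\Xi(\tau'')\right)^2\le v,\qquad E\sum\left(\Xi(\tau)-\Xi(\tau')\right)^2\le v.
\end{align}
The intervals $(\tau'',\tau']$ and $(\tau',\tau]$ are all disjoint. By (\ref{eqn_noise}), (\ref{eqn_orth}), and the inequalities of H\"older, Jensen and Cauchy--Schwarz,
\begin{align}\notag
A_\ell&\le(2N)^{1-1/q}V+3\sqrt{Nv}+W\sqrt{NA_{\ell+1}}\\\notag
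&\le U^2W^{1-p}\left(2W^{(p-q)/q}+3W^{(p-q)/2}+W^{1/2}\right)\le6U^2W^{1-p+2\gamma}.
\end{align}
Since $6W^\gamma\le1$, this proves the first part of (\ref{eqn_step}).

For the second part, let $\mu=2\ln(1/W)$ and $z=\mu W$. Since $|B|\le\Lambda$,
\begin{align}\notag
B^2&\le\min\{|B|,z\}^2+\Lambda^21\{\Lambda>z\}\\\notag
&\le2z^{2-q}|x(\tau')-x(\tau'')|^q+2\left(\Xi(\tau')-\Xi(\tau'')\right)^2+\Lambda^21\{\Lambda>z\}.
\end{align}
By (\ref{eqn_tail}), given the start of the block, the last term has mean at most $(z^2+2zW+2W^2)e^{-\mu}\le5z^2W^2$. The expected number of blocks started is $N+1\le2U^2W^{-2}$. Using (\ref{eqn_orth}) for the middle term, we obtain
\begin{align}\notag
E\sum B^2\le2z^{2-q}V^q+8v+10U^2z^2\le20\mu^2U^2W^{2-q}.
\end{align}
Also $W^2E\sum\Lambda\le W^2A_{\ell+1}\le U^2W^{2-q}$. Hence (\ref{eqn_noise}) gives $v_\ell\le22\mu^2U^2W^{2-q-\zeta}$. Since $22\mu^2W^\zeta\le1$, the induction is complete.

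\subsubsection*{The error}

The total output of a filter equals its total input, plus its noise, minus the sum of its open block. Thus $\hat x(t)-x(t)$ has three parts. The noise $\Xi_0(t)$ has variance $v_0\le U^2w^{2-p}$. The rounding in the main counter has variance at most $wA_0\le U^2w^{2-p}$. By (\ref{eqn_tail}), the open blocks have total $L^2$ norm at most $\sqrt2\sum_\ell W_\ell\le3w$. This proves (\ref{eqn_counter}).

\subsubsection*{The memory}

We list the levels with $\xi=1$ and end the list with one bit. For each listed level, we write a continuation bit, the index $\ell$ in unary, and the integer $\tilde B/W_\ell^2$ in a prefix code. Since $\log(1/W_\ell)\ge(1+\gamma\ell)\log(1/w)$, this takes at most
\begin{align}\notag
b_\ell=2\log(1/W_\ell)+2\log\left(1+|\tilde B|/W_\ell^2\right)
\end{align}
bits. Condition on all random choices of the levels above $\ell$. By (\ref{eqn_round}) and (\ref{eqn_tail}), $E|\tilde B|\le W_\ell$, and so $E2^{b_\ell/2}\le W_\ell^{-3}$. With $c=\zeta/12$, Jensen's inequality gives $E2^{cb_\ell}\le W_\ell^{-\zeta/2}$. The current flag is independent of $\tilde B$, and hence
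\begin{align}\notag
E\,2^{c\xi b_\ell}\le1+W_\ell^{\zeta/2}.
\end{align}
Integrating out the levels $0,1,\ldots,L$ in turn yields $E2^{cF(t)}\le2^c\prod_\ell(1+W_\ell^{\zeta/2})\le3$.

\section{Proof of Lemma~\ref{lem_variation}}\label{app_variation}

Rescale so that $\|u^{(t)}\|_\alpha=1$, and choose $\max\{1,\alpha\}<q_0<q$. Condition on the $T_i$. Let $f_i(\tau)=\sqrt{T_i}\,u_i^{(\tau)}$, interpolated linearly between integer times. These functions are nondecreasing, and $x=\sum_if_ig_i$. Put
\begin{align}\notag
\Sigma=\|f(t)\|_{q_0},\qquad\omega(\tau)=\|f(\tau)\|_{q_0}^{q_0}/\Sigma^{q_0}.
\end{align}
Where $\omega$ is constant, so is every $f_i$. We may therefore view $x$ as a continuous function of $\omega\in[0,1]$. Over an $\omega$-interval $J$, the increment $\Delta_Jx$ is normal with standard deviation
\begin{align}\notag
\|\Delta_Jf\|_2\le\|\Delta_Jf\|_{q_0}\le\Sigma|J|^{1/q_0},
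\end{align}
because $(b-a)^{q_0}\le b^{q_0}-a^{q_0}$ for $0\le a\le b$.

Up to endpoints, every interval is a disjoint union of dyadic intervals, with at most two of each length. By Minkowski's inequality,
\begin{align}\notag
V_q(t)\le2\sum_{l\ge0}\Bigg(\sum_{J\text{ dyadic},\ |J|=2^{-l}}|\Delta_Jx|^q\Bigg)^{1/q}.
\end{align}
The conditional $L^\nu$ norm of the $l$-th term is at most $C_\nu\Sigma\,2^{l(1/q-1/q_0)}$. The series converges, so $E(V_q(t)^\nu\mid T)\le C\Sigma^\nu$.

It remains to bound the moments of $\Sigma/\sigma$, where $\sigma=\sigma(t)=\|f(t)\|_2$. Let $\Gamma=\sum_i\min\{f_i(t),1\}^{q_0}$. Its terms are independent and lie in $[0,1]$. By the tail bound in Lemma~\ref{lem_factor} and $q_0>\alpha$, the $i$-th term has mean at most $C(u_i^{(t)})^\alpha$. Hence $Ee^\Gamma\le e^{(e-1)E\Gamma}\le C$. Since $f_i(t)\le\min\{f_i(t),1\}\max\{1,\sigma\}$,
\begin{align}\notag
\Sigma/\sigma\le\Gamma^{1/q_0}\max\{1,1/\sigma\}.
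\end{align}
Both factors have bounded moments of every order, because $\sigma^2$ is distributed as $T$.

\section{Proof of the Upper Bounds in Theorems~\ref{thm_main} and~\ref{thm_normal}}\label{app_upper}

Let $\alpha<2$. Choose $\max\{1,\alpha\}<q<p<2$ and $0<\eta<1$ such that
\begin{align}\label{eqn_choice}
\frac{1+\eta}{1-\eta}\cdot\frac2{2-p}\le\kappa_\alpha+\frac\epsilon2.
\end{align}
Condition on a sequence $(s_t)$ that satisfies (\ref{eqn_scale}). The epochs are then fixed, and the $k$ projections run independently. We first analyze the algorithm with unlimited memory. Fix $j$ and $t$, rescale so that $\|u^{(t)}\|_\alpha=1$, and write $\sigma=\sigma(t)$.

\subsubsection*{The probability of a wrong sign}

For each epoch $e$ begun by time $t$, let $s^{(e)}$ be its scale and $t_e$ its last time not exceeding $t$. We apply Theorem~\ref{thm_counter} to each epoch. It includes the loss of the open blocks, and the change of grid adds at most $ws^{(e)}$. Therefore
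\begin{align}\label{eqn_H}
\left(E\left(|\hat x-x|^2\mid\mathbf{R},T\right)\right)^{1/2}\le6w^{1-p/2}\sigma H,\qquad H=\frac1\sigma\sum_e\left(s^{(e)}+V_q(t_e)\right).
\end{align}
We claim that $EH^\nu\le C_\nu$ for every $\nu\ge2$. The scales are distinct powers of two before rescaling, so $\sum_es^{(e)}\le2s_t\le8$, and $1/\sigma$ has all moments. Next, $\sigma(t_e)\le\sigma$ and $\|u^{(t_e)}\|_\alpha\le2s^{(e)}$, so
\begin{align}\notag
E\left(\frac{\sigma(t_e)}\sigma\right)^{2\nu}\le E\left(\frac{\sigma(t_e)}\sigma\right)^{\alpha/4}\le\left(E\sigma(t_e)^{\alpha/2}\,E\sigma^{-\alpha/2}\right)^{1/2}\le C\left(s^{(e)}\right)^{\alpha/4}.
\end{align}
By Lemma~\ref{lem_variation} and Cauchy--Schwarz, the $L^\nu$ norm of $V_q(t_e)/\sigma$ is at most $C_\nu(s^{(e)})^{\alpha/(8\nu)}$. Summing this geometric series proves the claim.

A wrong sign requires $|\hat x-x|\ge|x|$, and $g=x/\sigma$ is standard normal. By Markov's inequality and (\ref{eqn_H}),
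\begin{align}\notag
\Prob\left(\sign(\hat x)\ne\sign(x)\right)\le\left(6w^{1-p/2}\right)^{1-\eta}E\left(H/|g|\right)^{1-\eta}\le Cw^{(1-\eta)(1-p/2)}.
\end{align}
The last step is H\"older's inequality, since $1/|g|$ has finite moments of all orders below 1. We choose $w$ to make the right side equal to $\delta/2$. Then $w\le w_0$ for small $\delta$, and
\begin{align}\label{eqn_w}
\log\frac1w\le\frac2{(1-\eta)(2-p)}\log\frac1\delta+C.
\end{align}

\subsubsection*{The total memory}

By Kraft's inequality, the integers $z$ have a prefix code with lengths at most $(1+\eta)\log(1+|z|)+C$. We use it for $z=\hat x/(ws_t)$. Projection $j$ then occupies at most $(1+\eta)\log(1/w)+X_j$ bits, where
\begin{align}\notag
X_j=2\log(1+|\hat x|/s_t)+F(t)+C.
\end{align}
From (\ref{eqn_H}), $E\sigma^{\alpha/2}<\infty$, and $s_t\ge1/2$, we get $E(1+|\hat x|/s_t)^{\alpha/4}\le C$. Together with Theorem~\ref{thm_counter} and Cauchy--Schwarz, this gives $E2^{cX_j}\le C$ for some $c>0$. By independence and Markov's inequality,
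\begin{align}\notag
\Prob\Big(\sum_jX_j>Ck+C\log(n/\delta)\Big)\le\frac\delta{4n}.
\end{align}
We allot $(1+\eta)k\log(1/w)+Ck+C\log(n/\delta)$ bits to the projections, and we stop the algorithm if any allotment is exceeded. For the projections, this happens with probability at most $\delta/4$ over the whole stream. Including Lemma~\ref{lem_scale}, each reported sign is wrong with probability at most $\delta/4+\delta/4+\delta/2$. For small $\delta$, (\ref{eqn_choice}) and (\ref{eqn_w}) now give (\ref{eqn_upper}).

\subsubsection*{Normal projections}

For $\alpha=2$, omit the filters and take $w=\delta^2/\sqrt n$. By (\ref{eqn_round}), the conditional $L^2$ error given $\mathbf{R}$ is at most $\sqrt n\,ws_t+2ws_t\le12\delta^2$. The sign is wrong with probability at most $E\min\{1,(12\delta^2/x)^2\}\le C\delta^2\le\delta/2$. The memory calculation is unchanged, and it gives the upper bound in Theorem~\ref{thm_normal}.

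\section{Proof of Lemma~\ref{lem_hard}}\label{app_hard}

For fresh items, given the weights, $Y_{J,j}$ is distributed as $ar$ with $a\le|J|^{1/\alpha}$. For repeated items, $\sum_{t\in J}c_{ti}=|J|^{1/\beta}c_i'$, where the $c_i'$ are i.i.d.\ positive $\beta$-stable. In that case $a=|J|^{1/\beta}(\frac1d\sum_i(c_i')^\alpha)^{1/\alpha}$, and $E(c_i')^\alpha<\infty$ because $\alpha<\beta$. The moment bound follows in both cases.

For the entropy, we use the inequality of Zamir and Feder~\cite{ZF}, in the following form. If a row vector $X$ has $N$ i.i.d.\ coordinates with finite differential entropy, and $G$ is a fixed $N\times k$ matrix of rank $k$, then
\begin{align}\label{eqn_ZF}
\ent(XG)\ge k\,\ent(X_1)+\tfrac12\log\det(G^\top G).
\end{align}

Let $G$ have i.i.d.\ stable entries, with $N\ge2k$ and columns $G_j$. Then $\det(G^\top G)=\prod_j\|\Pi_jG_j\|_2^2$, where $\Pi_j$ projects onto the orthogonal complement of the earlier columns. Condition on $\Pi=\Pi_j$, and write $G_{ij}=\sqrt{T_i}g_i$. Given the $T_i$, the variable $\|\Pi G_j\|_2^2$ is a nonnegative combination of squared standard normals, with total weight $\sum_i\Pi_{ii}T_i$. Concavity of the logarithm and Lemma~\ref{lem_factor} give
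\begin{align}\notag
E\log\|\Pi G_j\|_2^2\ge\frac2\alpha\log\sum_i\Pi_{ii}^{\alpha/2}+E\log T+E\log g^2.
\end{align}
Since $0\le\Pi_{ii}\le1$, the sum is at least $\mathrm{tr}\,\Pi\ge N/2$. Thus $\frac12E\log\det(G^\top G)\ge\frac k\alpha\log N-Ck$.

For fresh items, $Y_J=d^{-1/\alpha}XG$ with $N=d|J|$ and uniform $X_i$. For repeated items, $Y_J=d^{-1/\alpha}|J|^{1/\beta}XG$ with $N=d$ and $X_i=c_i'$. The entropy of $c_i'$ is finite, because it has a bounded density and a finite moment of positive order. In both cases, (\ref{eqn_ZF}) gives the second part of (\ref{eqn_hard}).

\section{Proof of Lemma~\ref{lem_sum}}\label{app_sum}

Comparison with the density $(2s)^{-1}(1+|y|/s)^{-2}$ shows that, for $s>0$,
\begin{align}\label{eqn_entropy}
\ent(X)\le\log(2s)+2E\log(1+|X|/s).
\end{align}
We fix an integer $\lambda\ge2$, to be chosen at the end, and put $\theta=1/(54\lambda\log^2\lambda)$. The constants $C$ in this proof do not depend on $\lambda$. We may assume $m\ge2\lambda$, since otherwise the conclusion is trivial.

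\subsubsection*{The states at the ends of an interval nearly determine its sum}

For $J=(a,b]$, use fresh randomness to draw $Y_J'$ from the conditional law of $Y_J$ given $(M_a,M_b,\Omega)$. Put $\Delta_J=Y_J-Y_J'$.

Take a partition of $(0,m]$ into intervals, and condition on $\Omega$ and the states at all endpoints. This imposes one separate condition on the weights of each interval, namely that they lead from its first state to its last. Hence the weights of different intervals remain independent, and each interval has the law determined by its own two states. Consequently $\sum_JY_J'$ has the same conditional law as $Y_{(0,m]}$. Applying (\ref{eqn_accurate}) twice, we get
\begin{align}\notag
\Prob\Big(\Big|\sum_J\Delta_{J,j}\Big|>2\theta\sqrt m\Big)\le2\theta.
\end{align}
The $\Delta_{J,j}$ are conditionally independent and symmetric, so we may multiply them by independent random signs without changing their joint law. By the Paley--Zygmund inequality, $|\sum\pm a_J|\ge\frac12\|a\|_2$ with probability at least $3/16$. Therefore
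\begin{align}\label{eqn_squares}
\Prob\Big(\sum_J\Delta_{J,j}^2>16\theta^2m\Big)\le11\theta.
\end{align}

Let $i_*$ be the largest integer with $\lambda^{i_*}\le m/2$. For $1\le i\le i_*$, put $l=\lambda^i$ and $s=(l/\lambda)^{1/\beta}$, so that $s^2\ge l/\lambda$. By (\ref{eqn_squares}), in any partition the expected number of intervals of length $l$ with $|\Delta_{J,j}|>s$ is at most $(11\theta+16\theta^2\lambda)m/l\le27\lambda\theta m/l$. We sum this over the $l$ partitions whose interior endpoints form a residue class modulo $l$. Writing $\mathrm{avg}_b$ for the average over the integers $b\in(m/2,m]$, we obtain
\begin{align}\label{eqn_avg}
\mathrm{avg}_b\,\Prob\left(|\Delta_{(b-l,b],j}|>s\right)\le54\lambda\theta=\frac1{\log^2\lambda}.
\end{align}

\subsubsection*{Each time scale needs its own memory}

Split $J=(b-l,b]$ into $J_1=(b-l,b-l/\lambda]$ and $J_2=(b-l/\lambda,b]$. We use $Y_J'$ as an estimate of $Y_{J_1}$. Its error is
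\begin{align}\notag
Y_{J_1}-Y_J'=\Delta_J-Y_{J_2}.
\end{align}
By the moment bound in (\ref{eqn_hard}), $E\log(1+|Y_{J_2,j}|/s)\le C$ and $E\log^2(1+|\Delta_{J,j}|/s)\le C\log^2\lambda$. With (\ref{eqn_avg}) and Cauchy--Schwarz, it follows that
\begin{align}\notag
\mathrm{avg}_b\,E\log\left(1+|Y_{J_1,j}-Y'_{J,j}|/s\right)\le C.
\end{align}
The state $M_{b-l}$ is a function of $(c_{\le b-l},\Omega)$. Given $(M_{b-l},M_b,\Omega)$, the vector $Y_J'$ is independent of $Y_{J_1}$. Hence, by (\ref{eqn_entropy}),
\begin{align}\notag
\mathrm{avg}_b\,\ent(Y_{J_1}\mid M_b,c_{\le b-l},\Omega)\le\mathrm{avg}_b\sum_j\ent(Y_{J_1,j}-Y'_{J,j})\le k\log s+Ck.
\end{align}
On the other hand, $|J_1|\ge l/2$, so (\ref{eqn_hard}) gives
\begin{align}\notag
\ent(Y_{J_1}\mid c_{\le b-l},\Omega)=\ent(Y_{J_1}\mid\Omega)\ge\frac k\beta\log l-Ck.
\end{align}
Since $Y_{J_1}$ is a function of the weights $c_{J_1}$ and $\Omega$, subtraction yields
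\begin{align}\notag
\mathrm{avg}_b\,\info(c_{J_1};M_b\mid c_{\le b-l},\Omega)\ge k\left(\frac1\beta\log\lambda-C\right).
\end{align}
For fixed $b$, the intervals $J_1$ for $i=i_*,\ldots,1$ are consecutive. By the chain rule, their information terms add up to at most the entropy of $M_b$, which is at most $S$. Thus $S\ge i_*k(\frac1\beta\log\lambda-C)$. We now choose $\lambda$ so that $C\le\frac\eta\beta\log\lambda$. The lemma follows from $i_*\log\lambda\ge\log m-\log(2\lambda)$.

\section{Proof of the Lower Bounds in Theorems~\ref{thm_main} and~\ref{thm_normal}}\label{app_lower}

Fix $\eta$, and take $\theta$ from Lemma~\ref{lem_sum}. For fresh items, let $K=\lceil1/\delta\rceil$. For repeated items, let $K=\lceil(md/\delta)^{1/\beta}\rceil$. In round $t$, insert $\min\{\lfloor Kc_{ti}\rfloor,K^2\}$ copies of each $i\in P_t$. Add idle steps so that every round has length $dK$ for fresh items and $dK^2$ for repeated items. Since these lengths are fixed, the states $M_t$ at the ends of the rounds have the form required in Lemma~\ref{lem_sum}.

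The cap $K^2$ has no effect for fresh items. For repeated items, it has an effect with probability at most $CmdK^{-\beta}\le C\delta$. Outside this event, the projections after round $m$ are
\begin{align}\notag
x_j=Kd^{1/\alpha}Y_{(0,m],j}-e_j,
\end{align}
where $e_j$ is the projection of the discarded fractional parts. These form a vector with $md$ entries at most 1, or with $d$ entries at most $m$. In either case its $l_\alpha$ norm is at most $d^{1/\alpha}m^{1/\beta}\le\delta Q$, where
\begin{align}\notag
Q=\lceil Kd^{1/\alpha}m^{1/\beta}\rceil.
\end{align}

For small $\delta$, (\ref{eqn_hard}) therefore allows us to choose $A$, depending only on $\alpha,\beta,\theta$, so that with probability at least $1-\theta/2$ the cap has no effect, $|x_j|\le AQ$, and $|e_j|\le A\delta Q$. Apply Lemma~\ref{lem_value} and put $\hat Y_j=\hat x_j/(Kd^{1/\alpha})$. Markov's inequality gives
\begin{align}\notag
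\Prob\left(|\hat Y_j-Y_{(0,m],j}|>C_\theta\,\delta\,m^{1/\beta}\right)\le\theta.
\end{align}
Thus (\ref{eqn_accurate}) holds whenever $C_\theta\,\delta\,m^{1/\beta-1/2}\le\theta$.

If $\alpha<2$, take $m=\lfloor(\theta/(C_\theta\delta))^{2\beta/(2-\beta)}\rfloor$. The number of time steps and the number of items, including those reserved for Lemma~\ref{lem_value}, are at most $(k/\delta)^C$. Lemma~\ref{lem_sum} gives
\begin{align}\notag
S\ge(1-\eta)\,k\left(\frac2{2-\beta}\log\frac1\delta-C\right).
\end{align}
For $\alpha\ge1$ we have $\beta=\alpha$, and for $\alpha<1$ we may choose $\beta$ as close to 1 as we wish. Taking $\eta$ and then $\delta_0$ small proves (\ref{eqn_lower}).

If $\alpha=2$, the condition holds for every $m$ once $\delta\le\delta_0$. By monotonicity, we may take $\delta=\delta_0$. The construction then uses at most $Ckm$ time steps and items, so we can choose $m=\lfloor n/(Ck)\rfloor$. Lemma~\ref{lem_sum} with $\eta=\epsilon$ gives the lower bound in Theorem~\ref{thm_normal}. If $m=0$, that bound is trivial.

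\section{Proof of Theorem~\ref{thm_turnstile}}\label{app_turnstile}

Use one set of $d=2k$ items, i.i.d.\ uniform weights $c_{ti}\in[0,1]$, and an integer $\lambda\ge2$. For $t=1,\ldots,m$, insert $\lfloor\lambda^tc_{ti}\rfloor$ copies of item $i$. As before, idle steps give each phase of the stream a fixed length. Let $M$ be the resulting state, and put $Z_{tj}=d^{-1/\alpha}\sum_ic_{ti}r_{ij}$. Lemma~\ref{lem_hard}, for one round of fresh items, gives $\ent(Z_t\mid\Omega)\ge-Ck$.

Given $(M,c_{>t},\Omega)$, we can continue the algorithm by deleting the insertions of all rounds after $t$. The remaining count of item $i$ differs from $\lambda^tc_{ti}$ by at most $2\lambda^{t-1}$. Let $X_j$ be the remaining projection divided by $\lambda^td^{1/\alpha}$. Given the weights, each of $X_j$ and $\lambda(X_j-Z_{tj})$ is distributed as $ar$ for some $a\le2$.

Apply Lemma~\ref{lem_value} with $Q=\lceil\lambda^td^{1/\alpha}\rceil$, and let $\hat X_j$ be its estimate divided by $\lambda^td^{1/\alpha}$. If $|x_j|>AQ$, then $|X_j|>A$ and $|\hat X_j-X_j|\le2|X_j|$. Hence
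\begin{align}\notag
E\log\left(1+\lambda|\hat X_j-X_j|\right)\le C_A\lambda\delta+E\left(\log(1+2\lambda|X_j|)\,1\{|X_j|>A\}\right).
\end{align}
Given $\lambda$, choose $A$ and then $\delta=\delta_0$ to make the right side at most 1. Then $E\log(1+\lambda|\hat X_j-Z_{tj}|)\le C$, with $C$ independent of $\lambda$. By (\ref{eqn_entropy}) with $s=1/\lambda$,
\begin{align}\notag
\info(c_t;M\mid c_{>t},\Omega)\ge\ent(Z_t\mid\Omega)-\sum_j\ent(Z_{tj}-\hat X_j)\ge k(\log\lambda-C).
\end{align}
The chain rule gives $S\ge mk(\log\lambda-C)\ge(1-\epsilon)k\log\lambda^m$ for large $\lambda$. All streams used have length at most $6\lambda^md^{\max\{1,1/\alpha\}}$ and involve at most $Ck$ items. Taking the largest $m$ allowed by $n$ proves the theorem. If no $m\ge1$ is allowed, or if $n<Ck$, the bound is trivial.

\end{document}
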